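\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\bop{\noindent {\bf Proof.} }
\def\eop{\hfill $\Box$ \medskip}
\def\conv{{\rm conv}}
\def\cl{{\rm cl}}
\def\bR{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cL{{\mathcal L}}
\def\cX{{\mathcal X}}
\def\Bint{\cB\mbox{-}\!\int}

\begin{document}
\title{Bochner integrals and neural networks:\\ a proof from the definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Kainen and Vogt that an integral
formula $f(x)=\int_Y w(y)\phi(x,y)\,d\mu(y)$, with units bounded in $L^q$,
is also a Bochner integral formula and bounds the $G$-variation of $f$ by
$\|w\|_1$. All four parts of the theorem are read off from one sequence of
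simple functions, using Tonelli's theorem and dominated convergence. No
linear functional is used, and the Bochner integral enters only through its
definition. Other function spaces are also considered.
\end{abstract}

\section{Introduction}

A network with one hidden layer computes a finite sum $\sum_k c_k g_k$ of
units $g_k$ from a family $G$. An integral formula
$$f(x)=\int_Y w(y)\phi(x,y)\,d\mu(y)$$
describes a network with one unit $\Phi(y)=\phi(\cdot,y)$ for every
parameter $y$. The formula holds one input at a time, whereas approximation
error is measured in a norm. So one wants to know that $f$ is a norm limit
of finite networks whose weights satisfy $\sum_k|c_k|\le\|w\|_1$.

The Main Theorem of Kainen and Vogt \cite[Theorem 5.1]{kv} establishes this
in $L^q$ and identifies $f$ with the Bochner integral of $w\Phi$. Girosi and
Anzellotti \cite{ga} had brought Bochner integrals into the subject, and
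Kainen and K\r{u}rkov\'a \cite{kk} had proved a version under stronger
hypotheses. K\r{u}rkov\'a \cite{k09,k12} obtained the bound on the weights
by means of linear functionals.

The proof in \cite{kv} has a separate argument for each conclusion. Jensen's
inequality puts $f$ in $L^q$. The theorems of Pettis and Bochner, with a
change of measure, give the Bochner integral. This integral is identified
with $f$ by commuting it with functionals, which are described by the Riesz
representation theorem. Finally, the bound on the weights comes from a
mean-value theorem proved by Hahn--Banach separation. The shortest route we
know through the existing literature still combines four theorems, each with
its own proof: Pettis' theorem, Bochner's criterion, pointwise evaluation of
$L^q$-valued integrals, and the mean-value theorem; see
\cite[Section III.11]{ds}, \cite[Chapter II]{du}, and \cite[Chapter 1]{hnvw}.

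We use none of these theorems. The definition of the Bochner integral asks
for a sequence of simple functions, and a good choice of that sequence gives
everything else. Replace each unit by the nearest of $n$ fixed units from
$G$, and round the weight toward zero. The integrals of the resulting simple
functions are finite networks with $\sum_k|c_k|\le\|w\|_1$, so their limit
already lies in $L^q$ and obeys all the required bounds. It remains to see
that this limit equals $f$ almost everywhere. For that an $L^1$ estimate on
sets of finite measure, with any constant, is enough, and the same estimate
shows that $f$ exists. Thus the pointwise integral never has to be estimated
in $L^q$.

The devices involved are classical. The nearest-point rule comes from the
usual proof of Pettis' theorem \cite[Section 1.1]{hnvw}. It is also known
that simple functions with values in $G$ can replace Hahn--Banach
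separation. The closest argument of this kind is that of Siegel and Xu
\cite[Lemma 3]{sx}, who start from a Bochner integral in a Hilbert space,
take approximants from Pettis' theorem, and then move their values into $G$.
Identifying a limit through a weaker mode of convergence is standard, and the
inequality $|t|\le 1+|t|^q$ is used in \cite{kv} for part (i). Our
contribution is the arrangement in which one construction and one estimate
prove the whole theorem.

Sections 2 and 3 recall the definitions of variational norm and Bochner
integral. Section 4 contains the theorem and its complete proof. Section 5,
on which that proof does not depend, removes the separability hypothesis and
treats other norms. Remarks follow in section 6, and an appendix states the
scalar theorems that are used.

\section{Variational norms}

Our notation follows \cite{kv}, and scalars are real. Let $G$ be a bounded
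subset of a Banach space $\cX$ and put
$s_{G,\cX}:=\sup_{g\in G}\|g\|_\cX$. The set
$B_{G,\cX}:=\cl_\cX\,\conv(\pm G)$ is the closure of the set of finite sums
$\sum_k c_kg_k$ with $g_k\in G$ and $\sum_k|c_k|\le1$. (For empty $G$ we take
$B_{G,\cX}=\{0\}$ and $s_{G,\cX}=0$.) The {\it $G$-variation} of $F\in\cX$ is
$$\|F\|_{G,\cX}:=\inf\{\lambda>0: F/\lambda\in B_{G,\cX}\},$$
and $\cX_G$ consists of those $F$ for which it is finite. In particular,
$\|F\|_{G,\cX}\le A$ whenever $F$ is a limit in $\cX$ of sums $\sum_kc_kg_k$
with $\sum_k|c_k|\le A$. Since $B_{G,\cX}$ lies in the closed ball of radius
$s_{G,\cX}$ about $0$,
\begin{equation}
\|F\|_\cX\le\|F\|_{G,\cX}\,s_{G,\cX}\qquad(F\in\cX_G).
\label{eq:basic}
\end{equation}

\section{Bochner integrals}

Let $(Y,\mu)$ be a measure space. A {\it simple} function $s:Y\to\cX$ is a
finite sum $\sum_j\chi_{A_j}h_j$ with $h_j\in\cX$ and $\mu(A_j)<\infty$; its
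integral is $I(s):=\sum_j\mu(A_j)h_j$. A map $h:Y\to\cX$ is
{\it measurable} if preimages of open sets are measurable, and
{\it strongly measurable} if it is a $\mu$-a.e.\ limit of simple functions.

A strongly measurable $h$ is {\it Bochner integrable} if
$\int_Y\|h-s_n\|_\cX\,d\mu\to0$ for some simple functions $s_n$, and then
$$\Bint_Y h\,d\mu:=\lim_{n\to\infty}I(s_n).$$
The limit exists and does not depend on the sequence, because $\cX$ is
complete and $\|I(s)-I(t)\|_\cX\le\int_Y\|s-t\|_\cX\,d\mu$ for simple $s,t$.

We write $\|h\|_\infty$ for the essential supremum of $\|h(y)\|_\cX$, and
$\cL^\infty(Y,\mu;\cX)$ for the space of strongly measurable $h$ with
$\|h\|_\infty<\infty$. For real-valued $w$, put $\|w\|_1:=\int_Y|w|\,d\mu$.

\section{Main theorem}

The hypotheses and conclusions below are those of \cite[Theorem 5.1]{kv}. As
there, $\rho\times\mu$-measurability refers to the product $\sigma$-algebra.

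\begin{theorem}[Kainen and Vogt]
Suppose that $(\Omega,\rho)$ and $(Y,\mu)$ are $\sigma$-finite,
$1\le q<\infty$, and $\cX=L^q(\Omega,\rho)$ is separable. Take
$w\in\cL^1(Y,\mu)$ and a $\rho\times\mu$-measurable
$\phi:\Omega\times Y\to\bR$ whose sections $\Phi(y):=\phi(\cdot,y)$ belong to
$\cX$ and satisfy $\|\Phi(y)\|_\cX\le M<\infty$ for $\mu$-a.e.\ $y$. Then:
\begin{enumerate}
\item[(i)] $f(x):=\int_Yw(y)\phi(x,y)\,d\mu(y)$ converges absolutely for
$\rho$-a.e.\ $x$.
\item[(ii)] $f\in\cX$ and $\|f\|_\cX\le\|w\|_1M$.
\item[(iii)] $\Phi$ is measurable and belongs to $\cL^\infty(Y,\mu;\cX)$,
$w\Phi$ is Bochner integrable, and $f=\Bint_Yw\Phi\,d\mu$.
\item[(iv)] If $G=\{\Phi(y):\|\Phi(y)\|_\cX\le\|\Phi\|_\infty\}$, then
$f\in\cX_G$, $\|f\|_{G,\cX}\le\|w\|_1$, and
$$\|f\|_\cX\le\|f\|_{G,\cX}\,s_{G,\cX}\le\|w\|_1\|\Phi\|_\infty.$$
\end{enumerate}
\label{th:main}
\end{theorem}

\bop By Tonelli's theorem applied to $|\psi|^q$, the function
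$y\mapsto\|\psi(\cdot,y)\|_\cX$ is measurable for every
$\rho\times\mu$-measurable $\psi$. In particular, so is
$y\mapsto\|\Phi(y)-g\|_\cX$ for each $g\in\cX$. Open sets in $\cX$ are
countable unions of balls, so $\Phi$ is measurable. Put
$m:=\|\Phi\|_\infty\le M$; then $\Phi(y)\in G$ for a.e.\ $y$. The remaining
assertions are trivial if $\mu(Y)=0$, so we may assume that $G$ is nonempty.

\smallskip
{\it The construction.} Since $\cX$ is separable, $G$ contains a sequence
$g_1,g_2,\ldots$ dense in $G$; fix real-valued measurable representatives of
its terms. Let $P_{n,k}$ be the set of $y$ for which $k$ is the least index
in $\{1,\ldots,n\}$ minimizing $\|\Phi(y)-g_k\|_\cX$. For each $n$ these sets
partition $Y$. They are measurable, being defined by finitely many
inequalities between measurable functions. By density,
$$\Phi_n:=\sum_{k=1}^n\chi_{P_{n,k}}\,g_k\;\longrightarrow\;\Phi
\qquad\mu\mbox{-a.e.}$$
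Cutting $\Phi_n$ off outside sets of finite measure increasing to $Y$ shows
that $\Phi$ is strongly measurable, so $\Phi\in\cL^\infty(Y,\mu;\cX)$.

Take real simple functions $w_n\to w$ with $|w_n|\le|w|$. The simple
functions $s_n:=w_n\Phi_n$ tend to $w\Phi$ a.e., and
$\|w\Phi-s_n\|_\cX\le2m|w|$ a.e. By dominated convergence, the finite numbers
$$\delta_n:=\int_Y\|w\Phi-s_n\|_\cX\,d\mu$$
tend to $0$. So, by definition, $F:=\Bint_Yw\Phi\,d\mu$ exists and is the
limit in $\cX$ of
\begin{equation}
f_n:=I(s_n)=\sum_{k=1}^n\Big(\int_{P_{n,k}}w_n\,d\mu\Big)g_k.
\label{eq:net}
\end{equation}
The absolute values of these coefficients sum to at most $\|w\|_1$. Hence,
using (\ref{eq:basic}),
\begin{equation}
\|F\|_{G,\cX}\le\|w\|_1,\qquad
\|F\|_\cX\le\|F\|_{G,\cX}\,s_{G,\cX}\le\|w\|_1m\le\|w\|_1M.
\label{eq:bounds}
\end{equation}
It remains only to prove (i) and to show that $f=F$ a.e.

\smallskip
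{\it The estimate.} Let $\rho(E)<\infty$ and put $C_E:=1+\rho(E)$.
Integrating $|g|\le1+|g|^q$ over $E$ when $\|g\|_\cX=1$, and then scaling,
gives
\begin{equation}
\int_E|g|\,d\rho\le C_E\|g\|_\cX\qquad(g\in\cX).
\label{eq:local}
\end{equation}
The function $s_n(y)(x)=w_n(y)\sum_k\chi_{P_{n,k}}(y)g_k(x)$ is
$\rho\times\mu$-measurable, and for each $x$ it is integrable in $y$ with
integral $f_n(x)$. By Tonelli's theorem and (\ref{eq:local}),
\begin{equation}
\int_E\int_Y\big|w(y)\phi(x,y)-s_n(y)(x)\big|\,d\mu(y)\,d\rho(x)
\le C_E\,\delta_n.
\label{eq:key}
\end{equation}
Taking $n=1$, we see that $w\phi(x,\cdot)$ is integrable for a.e.\ $x\in E$.
So $f$ is defined a.e.\ on $E$, and it is measurable by Tonelli's theorem for
the positive and negative parts of $w\phi$. Now (\ref{eq:key}) and
(\ref{eq:local}) give
$$\int_E|f-F|\,d\rho\le\int_E|f-f_n|\,d\rho+\int_E|f_n-F|\,d\rho
\le C_E\big(\delta_n+\|f_n-F\|_\cX\big)\to0.$$
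Countably many such sets $E$ cover $\Omega$. Therefore (i) holds and $f=F$
a.e. This completes (iii), and (\ref{eq:bounds}) gives (ii) and (iv). \eop

\section{Other spaces of functions}

\subsection*{Separability is not needed for finite $q$}

Kainen and Vogt remark that their separability assumptions can be relaxed
\cite[Section 11]{kv}. A standard reduction removes the one made above.

\begin{corollary}
Theorem \ref{th:main} holds whether or not $L^q(\Omega,\rho)$ is separable.
\end{corollary}

\bop Each set in the product $\sigma$-algebra lies in a $\sigma$-algebra
generated by countably many measurable rectangles, since the sets with this
property form a $\sigma$-algebra containing the rectangles. Choose such
rectangles for the sets $\{\phi>t\}$, $t$ rational. Let $\cA$ be generated by
their sides in $\Omega$ together with a countable cover of $\Omega$ by sets
of finite measure. Then $\cX_0:=L^q(\Omega,\cA,\rho)$ is separable (see the
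appendix), and Theorem \ref{th:main} applies to $(\Omega,\cA,\rho)$. As
$\cX_0$ is a closed subspace of $\cX$ containing $\Phi(Y)$, measurability,
the Bochner integral, and $G$-variation carry over unchanged to $\cX$. \eop

\subsection*{Other norms}

The proof of Theorem \ref{th:main} needs no description of the dual of $\cX$,
so it applies to other spaces as it stands.

\begin{proposition}
In Theorem \ref{th:main}, replace $L^q(\Omega,\rho)$ by any Banach space
$\cX$ of equivalence classes of measurable functions on $\Omega$. Suppose that
$\Omega$ is a countable union of measurable sets $E$, each satisfying
(\ref{eq:local}) with some $C_E<\infty$, and that $\Phi$ is measurable with
separable range. Then (i)--(iv) hold.
\label{pr:other}
\end{proposition}

\bop The form of the norm and the separability of $\cX$ were used only to
obtain (\ref{eq:local}), the dense sequence in $G$, and the measurability of
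$\Phi$, $\|\Phi-g\|_\cX$, and $\|w\Phi-s_n\|_\cX$. All but the last are now
immediate from the hypotheses. On $P_{n,k}$, the last is a continuous function
of $(w,w_n,\Phi)$, which is a measurable map into the separable metric space
$\bR^2\times\Phi(Y)$. \eop

This covers, for example, $L^\infty(\Omega,\rho)$ and the Sobolev spaces
$W^{k,q}$ on open subsets of $\bR^d$.

In the sup norm, the added assumption on $\Phi$ cannot simply be dropped. We
borrow a familiar counterexample to the uniform law of large numbers. Let
$Y=[0,1)$ with Lebesgue measure and $w\equiv1$. Let $\Omega$, with counting
measure, be the countable collection of sets $x\subset Y$ that have measure
$1/2$ and are finite unions of half-open dyadic intervals. For
$\phi(x,y):=\chi_x(y)$, every $\Phi(y)$ has sup norm $1$, and $f\equiv1/2$.
Any finite set of parameters is missed by some $x$, and the corresponding
units all vanish at that $x$. Hence every finite network is at distance at
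least $1/2$ from $f$, and $f\notin\cX_G$.

\section{Some concluding remarks}

The proof reverses the order of \cite{kv}. The bounds in (iv) come first, for
the Bochner integral. The pointwise integral comes last, and (ii), which is a
case of Minkowski's integral inequality, is a by-product. Although $C_E$ is
crude, nothing is lost, since it only multiplies quantities that tend to zero.

The approximating networks (\ref{eq:net}) are explicit. Their hidden units
can be the initial terms of any dense sequence in $G$, chosen without regard
to $w$. Each unit receives as its output weight the total rounded weight of
the parameters for which it is the nearest unit.

\section{Appendix: Some key theorems}

The following scalar results, as well as the completeness of $L^q$, can be
found in Cohn \cite{co}. The last is used only in section 5.

\medskip\noindent
{\it Tonelli's theorem.} Let $\rho$ and $\mu$ be $\sigma$-finite and let
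$u\ge0$ be $\rho\times\mu$-measurable. Then $x\mapsto\int_Yu(x,y)\,d\mu(y)$
and $y\mapsto\int_\Omega u(x,y)\,d\rho(x)$ are measurable functions with
values in $[0,\infty]$, and their integrals are equal.

\medskip\noindent
{\it Dominated convergence.} If measurable real functions $u_n$ tend to $0$
a.e.\ and $|u_n|\le v$ a.e.\ for one integrable $v$, then
$\int|u_n|\,d\mu\to0$.

\medskip\noindent
{\it Rounding.} Each $w\in\cL^1(Y,\mu)$ is a pointwise limit of simple
functions $w_n$ with $|w_n|\le|w|$. Indeed, truncate $w$ to $[-n,n]$ and round
toward zero to a multiple of $2^{-n}$. The result vanishes outside
$\{|w|\ge2^{-n}\}$, a set of finite measure.

\medskip\noindent
{\it Separability.} If $\rho$ is $\sigma$-finite on a countably generated
$\sigma$-algebra $\cA$ and $1\le q<\infty$, then $L^q(\Omega,\cA,\rho)$ is
separable.

\end{document}
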